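\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newenvironment{proofsketch}
{\noindent\textit{Proof Idea.}\ }{\hfill$\square$\par\bigskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{The Cost of Neuron Pruning:\\ Tight Width Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

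\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), a wide enough random
network can be turned into a given target by deleting parameters. When only
whole neurons may be deleted, Ferr\'e, Giroire, Mallmann-Trenn and Natale gave
the lower bound $\min\{\Omega(d/\eps),2^{\Omega(d)}\}$ on the width needed to
$\eps$-approximate one bias-free ReLU neuron in dimension $d$, and conjectured
that the true width is exponential in $d$.
In this work, we determine the width in their model, which has unit output
weights, up to a factor $e^{O(d)}$ independent of $\eps$. It is
$(\Theta(\sqrt d/\eps))^{d-1}$ for $\eps\ge e^{-d}$, and
$\Theta(\eps^{-(d-1)}\log^{d+1}(1/\eps))$ for fixed $d$. This proves the
conjecture, which we also establish for all output weights bounded away from
zero. For Gaussian output weights and $d\ge3$ the width is instead
$(1+\Theta(1/(\eps\sqrt d)))^{d-1}$, which is subexponential in $d$ at fixed
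accuracy. The lower bound in this last result holds even if the output layer is
refitted without any constraint.
\end{abstract}

\section{Introduction}

Most parameters of a large trained network can be discarded at little cost in
accuracy. The \emph{Lottery Ticket Hypothesis} of \citet{frankle} attributes
this to small trainable subnetworks that are present from the start. The
\emph{Strong Lottery Ticket Hypothesis} (SLTH) asks for more: a subnetwork of
the random initialization should already compute the target, up to an error
$\eps$. Its quantitative content is the width at which such a subnetwork appears.

For \emph{weight pruning}, where single edges are deleted, this width is well
understood. Subset sums of random weights are exponentially precise, and
$O(d\log(d/\eps))$ hidden units are enough for one neuron with $d$ inputs
\citep{pensia}. In \emph{neuron pruning}, a hidden unit is either kept with all
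its edges or deleted. The outcome is a smaller dense network, which is easier to
run, but the coordinates of a weight vector can no longer be adjusted separately.

\citet{ferre} studied the price of this restriction in the simplest case. The
target is one bias-free ReLU neuron of norm $\sqrt d$, and the random network has
one hidden layer of bias-free Gaussian units. Their main theorem gives the lower
bound $\min\{c_0d/\eps,2^{c_1d}\}$ on the width for unit output weights, with an
extension to output weights bounded away from zero. For Gaussian output weights
they obtain $\Omega(\sqrt d\log(d)/\eps)$. They conjecture that the width must be
exponential in $d$, and that keeping a single neuron is optimal as far as the
dependence on $d$ is concerned. This leads to two questions:
\emph{how wide must the random network actually be? Does the answer depend on
how the output layer is initialized?}

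\paragraph{Our Contribution}
We answer both questions with matching upper and lower bounds. For unit output
weights, Theorem~\ref{thm:unit} locates the threshold width, for all $d\ge2$ and
$\eps\in(0,1)$, within a factor $e^{O(d)}$ of
\[
  \ell^2\Bigl(\frac{\ell+\sqrt{d\ell}}{\eps}\Bigr)^{d-1},
  \qquad \ell=1+\frac{\log(1/\eps)}{d}.
\]
Both parts of the conjecture follow. For Gaussian output weights and $d\ge3$,
Theorem~\ref{thm:gauss} shows that the threshold is
$(1+\Theta(1/(\eps\sqrt d)))^{d-1}$, and that no choice of output weights does
better. At fixed accuracy this is $\exp(\Theta(\sqrt d))$, so the conjecture does
not extend to the fully random network. The saving relies on output weights close
to zero. Without them, Theorem~\ref{thm:signed} shows that width
$\exp(\Omega(d\log(d/\eps)))$ is necessary, whatever the signs.

In place of the one-dimensional restrictions used by \citet{ferre}, our lower
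bounds test the network in many input directions at once. To handle cancellations
between units, we use homogeneity to pass from the unit ball to the whole space,
and there we draw inputs whose characteristic function has compact support. This
gives linear tests that vanish exactly on every unit not aligned with a chosen
direction, however large its output weight.

\section{Related Work}

The first proof of the SLTH is due to \citet{malach}, and the required
overparameterization was made logarithmic by \citet{orseau} and \citet{pensia},
the latter through the random subset sum theorem of \citet{lueker}. Subset sums
with a prescribed number of terms were studied by \citet{natale}, and our
Lemma~\ref{lem:subset} is a simple statement of that kind. \citet{dacunha} proved
positive results for structured pruning of convolutional networks.
\citet{malach} also related neuron pruning to random features, allowing the output
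of the subnetwork to be rescaled. The closest work to ours is \citet{ferre}. We
take from it the model, the union bound over subnetworks of each size, and the
idea of using disjoint blocks of coordinates as independent tests.

Lower bounds for random features apply to neuron pruning as well.
\citet{yehudai} and \citet{kamath} proved exponential bounds for target neurons
with large weights and a bias. \citet{wulong} treated a single bias-free neuron
with unrestricted coefficients. They showed that $N$ features leave, on average,
a mean squared error of at least $N^{-3/(d-1)}/\mathrm{poly}(d)$ on the sphere.
This corresponds to width $(\eps\,\mathrm{poly}(d))^{-2(d-1)/3}$, which is the
strongest earlier bound we know of for our problem when $d\ge3$ and $\eps$ is
small. For the uniform error, Theorem~\ref{thm:gauss} raises the exponent
$2(d-1)/3$ to the optimal $d-1$ and identifies the dependence on $d$. It also
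shows that no argument valid for arbitrary coefficients can prove the conjecture
of \citet{ferre} at fixed accuracy.

Several of our tools come from approximation theory. \citet{eldan} combined a
band-limited input density with the fact that the Fourier transform of a neuron
lives on a line, in order to separate depth two from depth three.
Lemma~\ref{lem:fourier} uses the same idea. Lemma~\ref{lem:isolated} is an
inequality in the style of \citet{ingham}. \citet{maoxu} prove a related one, with
a better exponent, when \emph{all} neurons are separated, whereas we need to allow
arbitrary clusters. Finally, polynomial approximation of the ReLU to accuracy
$\eta$ at cost $e^{O(1/\eta)}$ appears in \citet{goel}, and
Lemma~\ref{lem:mixture} is a variant built on the classical Jackson kernel.

\section{Preliminaries and Setup}

We follow the notation of \citet{ferre}. Vectors are bold, $\|\cdot\|_2$ is the
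Euclidean norm, $\sigma(t)=\max\{t,0\}$, and $\varphi$ is the standard normal
density. Logarithms are natural, and constants are universal unless stated
otherwise. Throughout, $d\ge2$, $n:=d-1$ and $\eps\in(0,1)$.

The target is $f(\bx)=\sigma(\ip{\bw^\star}{\bx})$, for any fixed
$\bw^\star\in\R^d$ with $\|\bw^\star\|_2=\sqrt d$. The hidden weights
$\bw_1,\dots,\bw_{N_h}$ are independent $\cN(0,I_d)$ vectors. Given output weights
$\alpha_i$, keeping the units in $S\subseteq\{1,\dots,N_h\}$ gives the subnetwork
\[
  g_S(\bx)=\sum_{i\in S}\alpha_i\,\sigma(\ip{\bw_i}{\bx}).
\]

\begin{definition}[$\eps$-approximation]
Let $\|h\|_\infty:=\sup_{\|\bx\|_2\le1}|h(\bx)|$. The subnetwork $g_S$
\emph{$\eps$-approximates} $f$ if $\|g_S-f\|_\infty\le\eps$.
\end{definition}

Every bias-free network $h$ is positively homogeneous, so
\begin{equation}\label{eq:hom}
  |h(\bx)|\le\|h\|_\infty\|\bx\|_2\qquad\text{for all }\bx.
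\end{equation}
For the same reason, our results apply to a ball of radius $R\ge1$ after replacing
$\eps$ by $\eps/R$. The empty subnetwork has error $\sqrt d>\eps$ and can be
ignored. By rotation invariance we take $\bw^\star=\sqrt d\,\mathbf e_1$. Writing
$\bx=(t,\bz)$ and $\bw_i=(a_i,\bv_i)$ in $\R\times\R^n$, we have
\[
  f(t,\bz)=\sqrt d\,\sigma(t),\qquad
  g_S(t,\bz)=\sum_{i\in S}\alpha_i\,\sigma(a_it+\ip{\bv_i}{\bz}).
\]

Our constructions select units by rejection sampling. The extra randomness is
harmless, as the existence of an accurate subnetwork does not depend on it.

\begin{lemma}[Thinning]\label{lem:thin}
Let $P,Q$ be probability measures with $pQ\le P$, and let $Np\ge2M$. From $N$
independent samples of $P$ one can select, on an event of probability at least
$1-e^{-M/4}$, a list of $M$ samples that are, conditionally on this event,
independent with law $Q$.
\end{lemma}

We apply it through the following comparison, which is immediate from the densities:
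\begin{equation}\label{eq:dom}
  \theta^n\,\cN(0,\theta^2I_n)\le\cN(0,I_n)\qquad(0<\theta\le1).
\end{equation}

\section{Main Results}

Our first theorem concerns the model of \citet[Theorem~1]{ferre}. Define
\[
  W(s):=s^2\Bigl(\frac{s+\sqrt{ds}}{\eps}\Bigr)^{d-1}\quad(s\ge1),
  \qquad \ell:=1+\frac{\log(1/\eps)}{d}.
\]

\begin{theorem}\label{thm:unit}
There is a universal constant $C>1$ such that the following holds for all $d\ge2$
and $\eps\in(0,1)$, when all output weights equal $1$.
\begin{enumerate}
\item[(i)] If $N_h\le C^{-d}\,W(\ell)$, then with probability at least $1-e^{-d}$
no subnetwork $\eps$-approximates $f$.
\item[(ii)] If $N_h\ge C^{d}\,W(\ell)$, then with probability at least $1-e^{-d}$
some subnetwork with $\lceil\ell\rceil$ units $\eps$-approximates $f$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Units with positive output weights cannot cancel. Since $f$ vanishes on the
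hyperplane $t=0$, the vectors $\bv_i$ of all retained units must share an error
budget of order $\eps$. Independently, the numbers $|a_i|$ must add up to
$\sqrt d$ within $O(\eps)$. Retaining more units makes the first requirement
harder and the second easier, and the best compromise is about $\ell$ units. A
union bound turns this into (i). For (ii), we collect units with small $\bv_i$ and
solve a subset sum problem on their first coordinates. The full proof is in
Section~\ref{sec:proof}.
\end{proofsketch}

In particular, width $(c\sqrt d/\eps)^{d-1}$ is always necessary, and it is also
sufficient, with a larger constant, when $\eps\ge e^{-d}$. For comparison, the
error of a single unit lies between $\frac12\|\bw_i-\bw^\star\|_2$ (compare odd
parts) and $\|\bw_i-\bw^\star\|_2$. A ball of radius $r\le2$ around $\bw^\star$ has
Gaussian measure $e^{\pm O(d)}(r/\sqrt d)^d$, so keeping one unit succeeds at width
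$e^{\pm O(d)}(\sqrt d/\eps)^d$. For $\eps\ge e^{-d}$ this is within $e^{O(d)}$ of
$W(\ell)$, so a single neuron is optimal in the conjectured sense. For fixed $d$
and $\eps\to0$ it is not, since $W(\ell)$ has order
$\eps^{-(d-1)}\log^{d+1}(1/\eps)$.

We next allow cancellations. The lower bound below holds for output weights chosen
after seeing the hidden weights, and hence for pruning under every initialization
of the output layer. It strengthens \citet[Theorem~2]{ferre}. The proof is in
Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
There are universal constants $c,C>0$ such that the following holds for all
$\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $d\ge2$. The probability that there exist a set $S$ and real
numbers $\alpha_i$ with $\|g_S-f\|_\infty\le\eps$ is at most
\[
  e\,N_h\Bigl(1+\frac{c}{\eps\sqrt d}\Bigr)^{-(d-1)}.
\]
\item[(ii)] Let $d\ge3$, and let the $\alpha_i$ be $\cN(0,1)$, independent of each
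other and of the hidden weights. If
\[
  N_h\ge\Bigl(1+\frac{C}{\eps\sqrt d}\Bigr)^{d-1},
\]
then with probability at least $1-e^{-\sqrt d}$ some subnetwork
$\eps$-approximates $f$.
\end{enumerate}
\end{theorem}

The Gaussian threshold is thus $\Theta(\eps^{-(d-1)})$ for fixed $d\ge3$, with no
logarithm, and $\exp(\Theta(\sqrt d/\eps))$ for $\eps\ge1/\sqrt d$. Our last
theorem, proved in Appendix~\ref{app:signed}, shows that negative output weights
alone do not give a subexponential width.

\begin{theorem}\label{thm:signed}
For every $\alpha_0>0$ there is $K_0=K_0(\alpha_0)$ such that the following holds
whenever $\sqrt d/\eps\ge K_0$. The probability that there exist a set $S$ and real
numbers $\alpha_i$ with $|\alpha_i|\ge\alpha_0$ and $\|g_S-f\|_\infty\le\eps$ is at
most $3N_h(\eps/\sqrt d)^{d/800}$.
\end{theorem}

We have not optimized the constant $800$. For Rademacher output weights,
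Theorem~\ref{thm:unit}(ii) applies to the units with $\alpha_i=1$, so the threshold
is $\exp(\Theta(d\log(d/\eps)))$.

\section{Proof of Theorem~\ref{thm:unit}}\label{sec:proof}

Sections~\ref{sec:fixed}--\ref{sec:sum} prove (i), and
Section~\ref{sec:construct} proves (ii). The proofs of Lemmas~\ref{lem:thin}
and~\ref{lem:subset} are in Appendix~\ref{app:omitted}.

\subsection{Reduction to a fixed subnetwork}\label{sec:fixed}

Let $p_k$ be the probability that $g_S$ $\eps$-approximates $f$ for one fixed set
$S$ of size $k$. Then
\begin{equation}\label{eq:union}
  \Pr\bigl(\exists S:\ \|g_S-f\|_\infty\le\eps\bigr)
  \le\sum_{k=1}^{N_h}\Bigl(\frac{eN_h}{k}\Bigr)^kp_k .
\end{equation}

\subsection{Two independent conditions for approximation}

\begin{lemma}\label{lem:pk}
For every $k\ge1$,
\[
  p_k\le\eps\,\Bigl(\frac{6e\sqrt d}{k}\Bigr)^k
  \Bigl(\frac{4e\eps}{k+\sqrt{dk}}\Bigr)^{kn}.
\]
\end{lemma}

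\begin{proof}
Suppose that $\|g_S-f\|_\infty\le\eps$. Add the errors at $\bx$ and $-\bx$ and use
$\sigma(r)+\sigma(-r)=|r|$. The choices $\bx=\mathbf e_1$ and $\bx=(0,\bz)$ give
\[
  \text{(A)}\quad\Bigl|\sum_{i\in S}|a_i|-\sqrt d\Bigr|\le2\eps,
  \qquad\qquad
  \text{(B)}\quad\sup_{\|\bz\|_2\le1}\sum_{i\in S}|\ip{\bv_i}{\bz}|\le2\eps .
\]
These two events are independent.

The absolute value of a standard Gaussian has density at most $1$. A sum of $k$
independent copies therefore has density at most $s^{k-1}/(k-1)!$ at $s\ge0$. Since
$\sqrt d+2\eps\le3\sqrt d$ and $1/(k-1)!\le(2e/k)^k$,
\[
  \Pr(\text{A})\le4\eps\,\frac{(3\sqrt d)^{k-1}}{(k-1)!}
  \le\eps\Bigl(\frac{6e\sqrt d}{k}\Bigr)^k .
\]

We bound $\Pr(\text{B})$ in two ways. Taking for $\bz$ each of the $n$ coordinate
vectors gives independent events, so
\[
  \Pr(\text{B})\le\Bigl(\frac{(2\eps)^k}{k!}\Bigr)^n
  \le\Bigl(\frac{2e\eps}{k}\Bigr)^{kn}.
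\]
Also, (B) implies $\|\sum_i\pm\bv_i\|_2\le2\eps$ for all signs. Averaging the square
over the signs gives $\sum_i\|\bv_i\|_2^2\le4\eps^2$. A ball of radius $r$ in $\R^D$
has volume at most $(2\pi e/D)^{D/2}r^D$, and hence Gaussian measure at most
$(r\sqrt{e/D})^D$. With $D=kn\ge kd/2$, this yields
$\Pr(\text{B})\le(2e\eps/\sqrt{dk})^{kn}$. The lemma follows from
$\max\{k,\sqrt{dk}\}\ge(k+\sqrt{dk})/2$.
\end{proof}

\subsection{Summing over subnetwork sizes}\label{sec:sum}

Choose a constant $C_0$ with $6e^2\sqrt d\,(4e)^n\le C_0^d$ for all $d$. By
Lemma~\ref{lem:pk}, the $k$-th term of \eqref{eq:union} is at most
$\eps\,(C_0^dN_h/W(k))^k$. We claim that
\[
  \bigl(W(\ell)/W(k)\bigr)^k\le e^{d\ell}=e^d/\eps\qquad\text{for all }k\ge1.
\]
For $k\ge\ell$ the left side is at most $1$. For $k<\ell$ it is at most
$(\ell/k)^{(d+1)k}\le e^{(d+1)\ell/e}\le e^{d\ell}$. So if $C\ge e^3C_0$ and
$N_h\le C^{-d}W(\ell)$, the sum in \eqref{eq:union} is at most
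$e^d\sum_{k\ge1}e^{-3dk}\le e^{-d}$. This proves (i).

\subsection{Construction of an accurate subnetwork}\label{sec:construct}

\begin{lemma}[One summand from each row]\label{lem:subset}
Let $(U_{j,b})$ be a $k\times B$ array of independent uniform variables on
$[-\frac12,\frac12]$, and let $\tau\in(0,1]$. If $(B/4)^{k/2}\ge2\sqrt k/\tau$, then
with probability at least $1/9$ there are $b_1,\dots,b_k$ with
$|\sum_jU_{j,b_j}|\le\tau$.
\end{lemma}

Set
\[
  k=\lceil\ell\rceil,\quad \eta=\frac{2\sqrt d}{k},\quad
  \theta=\frac{\eps}{6(k+\sqrt{dk})},\quad
  B=\lceil4e^{6d}\rceil,\quad M=30dkB,
\]
and let $Q=\mathrm{Unif}[0,\eta]\otimes\cN(0,\theta^2I_n)$. On $[0,\eta]$ we have
$\varphi\ge e^{-2d}/\sqrt{2\pi}\ge e^{-2d}/(k\eta)$. Together with \eqref{eq:dom},
this gives $pQ\le\cN(0,I_d)$ for $p=e^{-2d}\theta^n/k$. Since $k\le2\ell$,
\[
  2M/p=60d\,Be^{2d}6^n\,W(k)\le C^dW(\ell)\le N_h
\]
for a large enough $C$. By Lemma~\ref{lem:thin}, except with probability
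$e^{-M/4}\le e^{-2d}$, we obtain $M$ independent units with law $Q$.

Arrange them in $30d$ arrays of size $k\times B$. Apply Lemma~\ref{lem:subset} to
the variables $a_i/\eta-\frac12$ of each array, with $\tau=\eps/(4\sqrt d)$. Its
hypothesis holds because
$(B/4)^{k/2}\ge e^{2dk}e^{dk}\ge8\sqrt{dk}/\eps$. Except with probability
$(8/9)^{30d}\le e^{-2d}$, we find a set $S$ of $k$ units with $a_i\ge0$ and
\[
  \Bigl|\sum_{i\in S}a_i-\sqrt d\Bigr|\le\eta\tau\le\eps/2 .
\]

We choose $S$ using only the $a_i$. The matrix $V$ with rows $\bv_i$, $i\in S$,
therefore still has independent $\cN(0,\theta^2)$ entries. Its operator norm exceeds
$\theta(\sqrt k+\sqrt n+s)$ with probability at most $e^{-s^2/2}$
\citep[Theorem~II.13]{davidson}. With $s=2\sqrt d$ we get, except with probability
$e^{-2d}$,
\[
  \sup_{\|\bz\|_2\le1}\sum_{i\in S}|\ip{\bv_i}{\bz}|
  \le\sqrt k\,\|V\|_{\mathrm{op}}\le\theta(k+3\sqrt{dk})\le\eps/2 .
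\]
Since $|\sigma(a_it+\ip{\bv_i}{\bz})-a_i\sigma(t)|\le|\ip{\bv_i}{\bz}|$, the last two
displays give $\|g_S-f\|_\infty\le\eps$. The total failure probability is at most
$3e^{-2d}\le e^{-d}$. This proves (ii). \qed

\section{Conclusion and Future Work}

We have determined the width at which neuron pruning can reproduce one bias-free
ReLU neuron, for unit and for Gaussian output weights. In fixed dimension both
thresholds grow like $\eps^{-(d-1)}$ up to logarithms, against $\log(1/\eps)$ for
weight pruning. At fixed accuracy the output layer matters: the width is
$\exp(\Theta(d\log d))$ for unit or Rademacher weights, and $\exp(\Theta(\sqrt d))$
for Gaussian weights.

Two gaps remain in this model. For Rademacher weights we determine only the
logarithm of the threshold, up to a constant factor, and we do not know whether
$(c\sqrt d/\eps)^{d-1}$ is a lower bound. For Gaussian weights, our construction does
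not cover $d=2$. It would also be interesting to allow hidden units with biases,
where \eqref{eq:hom} is not available, and to find out how much additional hidden
layers help.

\begin{thebibliography}{99}

\bibitem[Ball(1986)]{ball}
K.~Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.

\bibitem[da~Cunha et~al.(2023)]{dacunha}
A.~da~Cunha, F.~d'Amore, and E.~Natale. Polynomially over-parameterized
convolutional neural networks contain structured strong winning lottery tickets.
In \emph{NeurIPS}, 2023.

\bibitem[Davidson and Szarek(2001)]{davidson}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach
spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem[Eldan and Shamir(2016)]{eldan}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks.
In \emph{COLT}, 2016.

\bibitem[Ferr\'e et~al.(2026)]{ferre}
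D.~Ferr\'e, F.~Giroire, F.~Mallmann-Trenn, and E.~Natale. Structured vs.\
unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.

\bibitem[Frankle and Carbin(2019)]{frankle}
J.~Frankle and M.~Carbin. The lottery ticket hypothesis: Finding sparse, trainable
neural networks. In \emph{ICLR}, 2019.

\bibitem[Goel et~al.(2017)]{goel}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in
polynomial time. In \emph{COLT}, 2017.

\bibitem[Ingham(1936)]{ingham}
A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of
series. \emph{Math. Z.}, 41:367--379, 1936.

\bibitem[Kamath et~al.(2020)]{kamath}
P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic
variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

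\bibitem[Lueker(1998)]{lueker}
G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition
and subset sum problems. \emph{Random Structures \& Algorithms}, 12:51--62, 1998.

\bibitem[Malach et~al.(2020)]{malach}
E.~Malach, G.~Yehudai, S.~Shalev-Shwartz, and O.~Shamir. Proving the lottery ticket
hypothesis: Pruning is all you need. In \emph{ICML}, 2020.

\bibitem[Mao and Xu(2025)]{maoxu}
T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow
ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

\bibitem[Natale et~al.(2024)]{natale}
E.~Natale, D.~Ferr\'e, G.~Giambartolomei, F.~Giroire, and F.~Mallmann-Trenn. On the
sparsity of the strong lottery ticket hypothesis. In \emph{NeurIPS}, 2024.

\bibitem[Orseau et~al.(2020)]{orseau}
L.~Orseau, M.~Hutter, and O.~Rivasplata. Logarithmic pruning is all you need.
In \emph{NeurIPS}, 2020.

\bibitem[Pensia et~al.(2020)]{pensia}
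A.~Pensia, S.~Rajput, A.~Nagle, H.~Vishwakarma, and D.~Papailiopoulos. Optimal
lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient.
In \emph{NeurIPS}, 2020.

\bibitem[Wu and Long(2022)]{wulong}
L.~Wu and J.~Long. A spectral-based analysis of the separation between two-layer
neural networks and linear methods. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Yehudai and Shamir(2019)]{yehudai}
G.~Yehudai and O.~Shamir. On the power and limitations of random features for
understanding neural networks. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Independently mark each sample $X$ with probability $p\frac{dQ}{dP}(X)\le1$. Given
the set of marked indices, the marked samples are independent with law $Q$. Their
number is binomial with mean $Np\ge2M$. By a Chernoff bound it is less than $M$ with
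probability at most $e^{-M/4}$. Otherwise, select the first $M$ marked samples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subset}]
Call $\mathbf b=(b_1,\dots,b_k)$ good if $|\sum_jU_{j,b_j}|\le\tau$. Let $q$ be the
probability of this event and $Z$ the number of good $\mathbf b$, so that
$\E Z=qB^k$. A sum of $k$ of the uniform variables has a symmetric log-concave
density and variance $k/12$. By Chebyshev's inequality it lies in
$[-\sqrt k,\sqrt k]$ with probability at least $1/2$. As the density is
nonincreasing on $[0,\infty)$, we get $q\ge\tau/(2\sqrt k)\ge2^kB^{-k/2}$.

Every hyperplane section of a unit cube has volume at most $\sqrt2$ \citep{ball}, so
a sum of $m$ of the variables has density at most $\sqrt{2/m}$. Suppose that
$\mathbf b'$ differs from $\mathbf b$ in $m\ge k/2$ rows. Given the entries chosen by
$\mathbf b$, the probability that $\mathbf b'$ is good is then at most
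$4\tau/\sqrt k\le8q$. The number of remaining $\mathbf b'$ is at most
$2^kB^{k/2}\le qB^k$. Hence $\E Z^2\le9(\E Z)^2$, and
$\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge1/9$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\subsection{Band-limited inputs}

Let $Y$ have density proportional to $(\sin(y/4)/y)^4$. It is symmetric, and
$\E Y^2=12$. Its characteristic function $\chi$ is a multiple of the fourfold
convolution of the indicator of $[-\frac14,\frac14]$, so $\chi>0$ on $(-1,1)$ and
$\chi=0$ elsewhere. We write $\bY$ for a vector of independent copies of $Y$, and
$\Phi(\bom)=\prod_j\chi(\omega_j)$ for its characteristic function.

\begin{lemma}\label{lem:fourier}
If $\Phi(\bom)=0$, then for every vector $\by$,
\[
  \E\bigl[\cos\ip{\bom}{\bY}\;\sigma(\ip{\by}{\bY})\bigr]
  =-\frac1{2\pi}\int_\R\frac{\Phi(s\by-\bom)}{s^2}\,ds .
\]
\end{lemma}

\begin{proof}
Insert $\sigma(r)=\frac r2+\frac1{2\pi}\int_\R(1-\cos sr)s^{-2}\,ds$. The linear term
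contributes zero by symmetry. Fubini's theorem applies because
$\E|\ip{\by}{\bY}|<\infty$, and
\[
  \E\bigl[\cos\ip{\bom}{\bY}\,(1-\cos\ip{s\by}{\bY})\bigr]
  =-\tfrac12\Phi(s\by-\bom)-\tfrac12\Phi(-s\by-\bom).
\]
The two terms have the same sign and the same integral against $s^{-2}\,ds$.
\end{proof}

\begin{lemma}[Approximation forces an aligned unit]\label{lem:aligned}
There is a constant $C_1$ with the following property. Let $\bz_1,\dots,\bz_m$ be
orthonormal in $\R^n$, with $m\ge1$ and $\rho:=C_1\eps\sqrt{m/d}\le1$. If a network
$g_S$ with arbitrary hidden and output weights $\eps$-approximates $f$, then some
$i\in S$ satisfies
\[
  \max_{1\le j\le m}|\ip{\bv_i}{\bz_j}|<\rho\,|a_i| .
\]
\end{lemma}

\begin{proof}
Let $\bY=(Y_0,\dots,Y_m)$ and $\bX=(\rho Y_0,\sum_{j=1}^mY_j\bz_j)\in\R^d$. Consider
the linear functional $\mathcal L(h)=\E[\cos(2Y_0)\,h(\bX)]$. Its value on unit $i$ is
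given by Lemma~\ref{lem:fourier} with
\[
  \bom=(2,0,\dots,0),\qquad
  \by=(\rho a_i,\ip{\bv_i}{\bz_1},\dots,\ip{\bv_i}{\bz_m}).
\]
The integrand there vanishes unless $|s|\rho|a_i|>1>|s|\,|\ip{\bv_i}{\bz_j}|$ for all
$j$. So if the conclusion fails, then $\mathcal L(g_S)=0$. For the target, the same
lemma gives $\mathcal L(f)=-c_1\rho\sqrt d$, where
$c_1=\frac1{2\pi}\int_1^3\chi(s-2)s^{-2}\,ds>0$. By \eqref{eq:hom},
\[
  c_1C_1\eps\sqrt m=|\mathcal L(g_S-f)|\le\eps\,\E\|\bX\|_2
  \le\eps\sqrt{12(\rho^2+m)}<5\eps\sqrt m .
\]
This is a contradiction for $C_1=5/c_1$.
\end{proof}

\subsection{The lower bound}

Let $P$ be the probability in part (i), and let $1\le m\le n$. Apply
Lemma~\ref{lem:aligned} to the first $m$ coordinate vectors. A Gaussian unit
satisfies its conclusion with probability at most
$\rho^m\E|a_i|^m\le(\rho\sqrt m)^m$. With $\Lambda=\sqrt d/(eC_1\eps)$, we get
\[
  P\le N_h(\rho\sqrt m)^m=N_h\Bigl(\frac{m}{e\Lambda}\Bigr)^m ,
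\]
and this bound holds trivially when $\rho>1$.

If $\Lambda\ge n$, take $m=n$ and use $e\Lambda/n\ge1+\Lambda/n$. If
$1\le\Lambda<n$, take $m=\lfloor\Lambda\rfloor$ to get $P\le eN_he^{-\Lambda}$, an
inequality that is trivial for $\Lambda<1$. In all cases
$P\le eN_h(1+\Lambda/n)^{-n}$. This proves (i) with $c=1/(eC_1)$.

\subsection{A narrow signed mixture of Gaussians}

We turn to part (ii). Averaging a unit over $\bv_i$ smooths its breakpoint with a
Gaussian kernel. The next lemma combines such kernels, with signs, into a much
narrower one.

\begin{lemma}\label{lem:mixture}
There is a constant $C_2\ge1$ with the following property. For every integer $k\ge1$
there are reals $\mu_1,\dots,\mu_{4k+1}$ with $\sum_j\mu_j=1$ and
$\sum_j|\mu_j|\le C_2^k$, such that $\sum_j\mu_j\,\cN(0,1/j)$ is the law of a random
variable $T$ with $\E|T|\le C_2/k$.
\end{lemma}

\begin{proof}
For $t\in\R$, let $y=e^{-t^2/2}=\cos^2\phi$ with $\phi\in[0,\pi/2)$, and set
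\[
  D=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}=\frac{U_{2k}(\cos\phi)}{2k+1},
  \qquad\kappa(t)=yD^4\ge0 .
\]
Here $U_{2k}$ is the Chebyshev polynomial of the second kind, which is even and has
degree $2k$. By the recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$, the absolute values
of its coefficients sum to at most $3^{2k}$. Hence
$\kappa(t)=\sum_{j=1}^{4k+1}\kappa_je^{-jt^2/2}$ with $\sum_j|\kappa_j|\le3^{8k}$.

We have $|D|\le1$ and $y/\sin^4\phi=1/(4\sinh^2(t^2/4))\le4/t^4$. Thus
$\kappa(t)\le\min\{1,(kt)^{-4}\}$, and $\int|t|\kappa(t)\,dt\le2/k^2$. If
$|t|\le1/(2k+1)$, then $\phi\le\frac\pi2\sin\phi\le\frac\pi2|t|$, so
$(2k+1)\phi\le\pi/2$ and $D\ge2/\pi$. Hence $\int\kappa=\Omega(1/k)$. Let $T$ have
density $\kappa/\!\int\kappa$, that is, take
$\mu_j=\kappa_j\sqrt{2\pi/j}\,/\!\int\kappa$.
\end{proof}

For the rest of this appendix, fix
\[
  \theta=\min\{1,\eps\sqrt d\},\quad
  L=\frac{\theta\sqrt d}{\eps}\in[\sqrt d,d],\quad
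  k=\lceil4C_2L\rceil,\quad J=4k+1,\quad r=\frac1{50d}.
\]
Let $M=\lceil e^{C_3L}\rceil$, where the constant $C_3$ is chosen at the end.
Constants hidden in $O(\cdot)$ do not depend on $C_3$. Note that $d=e^{O(L)}$.

For $C\ge1$ we have $1+C/(\eps\sqrt d)\ge\theta^{-1}C^{L/d}$. This is clear if
$\theta<1$, since then $L=d$. If $\theta=1$, it is the inequality $1+Cs\ge C^s$ for
$s=L/d\le1$. The hypothesis of (ii) thus gives
$N_h\ge\theta^{-n}C^{L/2}\ge6M\theta^{-n}$ once $C$ is large in terms of $C_3$. We
split the units into two groups, each of size at least $2M\theta^{-n}$.

With $\mu_j$ and $T$ as in Lemma~\ref{lem:mixture}, define
\[
  b(a)=\frac1{\varphi(a)}\sum_{j=1}^J\frac{\mu_j}{\sqrt j}\,
  \mathbf 1\{\sqrt j\le a\le2\sqrt j\}.
\]
This function is supported on $[1,2\sqrt J]$, and
$|b|\le H:=\sqrt{2\pi}\,e^{2J}C_2^k=e^{O(L)}$. Let $a\sim\cN(0,1)$ and
$\bv\sim\cN(0,\theta^2I_n)$ be independent. Substituting $a=s\sqrt j$ in the $j$-th
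term gives $\E b(a)=1$ and
\[
  \E\bigl[b(a)\,\sigma(t+\ip{\bv}{\bz}/a)\bigr]
  =\int_1^2\E\,\sigma\bigl(t+\theta\|\bz\|_2T/s\bigr)\,ds .
\]
Consequently, for all $t\in\R$ and $\|\bz\|_2\le1$,
\begin{equation}\label{eq:bias}
  \Bigl|\E\bigl[b(a)\bigl(\sigma(t+\ip{\bv}{\bz}/a)-\sigma(t)\bigr)\bigr]\Bigr|
  \le\frac{C_2\theta}{k}\le\frac{\eps}{4\sqrt d}.
\end{equation}

\subsection{Realizing the mixture by pruning}

\begin{lemma}\label{lem:first}
If $C_3$ is large enough then, except with probability $e^{O(L)}M^{-1/5}$, there are
a subset $S_1$ of the first group and a number $\beta\in[\sqrt d-r,\sqrt d]$ with
$\|g_{S_1}-\beta\sigma(t)\|_\infty\le\eps/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:thin} and \eqref{eq:dom}, except with probability $e^{-M/4}$ we
obtain $M$ independent units $(a_i,\bv_i,\alpha_i)$ with law
$\cN(0,1)\otimes\cN(0,\theta^2I_n)\otimes\cN(0,1)$. We work with these units.

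\emph{Selection.} Let $A=\sqrt d-r/2$ and $\tau_0=3(\sqrt d\,H/M)^{1/2}$. For large
$C_3$ we have $\tau_0\le1$, and so
$\int_0^{\tau_0}s\varphi(s)\,ds\ge\varphi(1)\tau_0^2/2\ge\sqrt d\,H/M$. For $a\ge1$ we
can therefore define $\tau(a)\in[0,\tau_0]$ by
\[
  \int_0^{\tau(a)}s\varphi(s)\,ds=\frac{A\,|b(a)|}{Ma}.
\]
Put $i$ in $S_1$ if $a_i\ge1$ and
$0<\alpha_i\operatorname{sign}b(a_i)\le\tau(a_i)$. Let
$\beta_i=\alpha_ia_i\mathbf 1\{i\in S_1\}$. Then
\[
  \E[\beta_i\mid a_i,\bv_i]=\frac{A\,b(a_i)}{M},\qquad
  \Sigma^2:=\sum_{i=1}^M\E\beta_i^2\le4JM\tau_0^3\le e^{O(L)}M^{-1/2}.
\]
With $\beta=\sum_i\beta_i$ and $\by_i=\bv_i/\max\{a_i,1\}$, we have
$g_{S_1}=\beta\sigma(t)+F$, where
\[
  F(t,\bz)=\sum_{i=1}^M\beta_i\bigl(\sigma(t+\ip{\by_i}{\bz})-\sigma(t)\bigr).
\]
Since $\E\beta=A$, Chebyshev's inequality gives $\beta\in[\sqrt d-r,\sqrt d]$ except
with probability $4\Sigma^2/r^2$. By \eqref{eq:bias}, $\|\E F\|_\infty\le\eps/4$.

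\emph{Fluctuations.} Let $\xi_i$ be independent uniform signs, and let $F_\xi$ be $F$
with $\xi_i|\beta_i|$ in place of $\beta_i$. By symmetrization,
$\E\|F-\E F\|_\infty\le2\,\E\|F_\xi\|_\infty$. Condition on the units, and let
$V=\max_i\|\bv_i\|_2$ and $G=(\sum_i\beta_i^2)^{1/2}$. For $\|\bz\|_2\le1$, the
function $F_\xi$ is constant in $t$ on $t\ge V$ and on $t\le-V$. It is thus enough to
bound its supremum over $|t|\le V$ and $\|\bz\|_2\le1$.

The contraction principle \citep[Theorem~4.12]{ledoux} gives
$\E\sup_{\bu\in\mathcal U}|\sum_i\xi_i\sigma(u_i)|
\le2\,\E\sup_{\bu\in\mathcal U}|\sum_i\xi_iu_i|$ for every bounded
$\mathcal U\subset\R^M$. We apply it with $u_i=|\beta_i|(t+\ip{\by_i}{\bz})$, and
bound the terms in $\sigma(t)$ separately by $VG$. This yields
\[
  \E_\xi\|F_\xi\|_\infty
  \le2\Bigl(V\,\E_\xi\Bigl|\sum_i\xi_i|\beta_i|\Bigr|
  +\E_\xi\Bigl\|\sum_i\xi_i|\beta_i|\,\by_i\Bigr\|_2\Bigr)+VG\le5VG .
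\]
Since $\E\exp(\|\bv_i\|_2^2/(4\theta^2))=2^{n/2}$, Jensen's inequality gives
$\E V^2\le\theta^2(4\log M+2d)$. By Cauchy--Schwarz and $\theta\le\eps\sqrt d$,
\[
  \E\|F-\E F\|_\infty\le10\,\eps\sqrt{d\,(4\log M+2d)}\;\Sigma
  \le\eps\,e^{O(L)}M^{-1/5}.
\]
By Markov's inequality, $\|F-\E F\|_\infty\le\eps/4$ except with probability
$e^{O(L)}M^{-1/5}$.
\end{proof}

\subsection{Correcting the slope}

The missing slope $\sqrt d-\beta$ may still be much larger than $\eps$. We supply it
from the second group by a greedy expansion over geometric scales, a device used for
weight pruning by \citet{orseau}. Units with a smaller output weight are rarer, but
they need not be as well aligned with the target.

Let $q=3/4$, and let $j_1\ge0$ be the largest integer with $q^{j_1}\ge\theta$. For
$0\le j\le j_1$, set $\theta_j=\theta q^{-3j/4}\le1$. A unit $(a,\bv,\alpha)$ has
\emph{type $j$} if
\[
  a\in[1,2],\qquad\alpha a\in(rq^{j+1},rq^j],\qquad\|\bv\|_2\le\theta_j\sqrt{2d}.
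\]
The types are disjoint. The first two conditions hold with probability
$\Omega(rq^j)$. The third is independent of them. By \eqref{eq:dom} and Markov's
inequality, it has probability at least
$\theta_j^n/2\ge\theta^nq^{-3j/2}/2$, where we used $n\ge2$. The expected number of
units of type $j$ in the second group is therefore $\Omega(rMq^{-j/2})$. A binomial
variable with mean $s$ vanishes with probability at most $e^{-s}\le1/s$. Summing over
$j$, all types are present except with probability $O(1/(rM))$.

Pick one unit of each type, and let $\gamma_j$ be its value of $\alpha a$. Then
$r\le2\gamma_0$, and $\gamma_j\le2\gamma_{j+1}$ because $2q^2>1$. Start from the
deficit $\sqrt d-\beta\in[0,r]$. For $j=0,\dots,j_1$, if the deficit is at least
$\gamma_j$, put the unit of type $j$ in $S_2$ and subtract $\gamma_j$. By induction
the deficit lies in $[0,\gamma_j]$ after step $j$. At the end it is at most
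$rq^{j_1}\le2r\theta$.

On the unit ball, the unit of type $j$ differs from $\gamma_j\sigma(t)$ by at most
$\alpha\|\bv\|_2\le r\theta\sqrt{2d}\,q^{j/4}$. Hence
\[
  \bigl\|g_{S_2}-(\sqrt d-\beta)\sigma(t)\bigr\|_\infty
  \le2r\theta+\frac{r\theta\sqrt{2d}}{1-q^{1/4}}
  \le23\,r\theta\sqrt d\le23\,rd\,\eps\le\frac\eps2 .
\]
With Lemma~\ref{lem:first}, this gives $\|g_{S_1\cup S_2}-f\|_\infty\le\eps$. The
total failure probability is at most $e^{O(L)}M^{-1/5}$, which is at most
$e^{-L}\le e^{-\sqrt d}$ for large $C_3$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:signed}}\label{app:signed}

A small subnetwork spans few directions, and Lemma~\ref{lem:aligned} is then very
restrictive. A large subnetwork contains many units that nothing can cancel. Following
\citet{ferre}, we test for this on disjoint blocks of coordinates, here of size $25$
instead of $2$.

For $\by\sim\cN(0,I_m)$ with $m\ge2$, the sine of the angle between $\by$ and a fixed
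line has density proportional to $s^{m-2}/\sqrt{1-s^2}$ on $[0,1]$. The substitution
$s\mapsto\delta s$ gives
\begin{equation}\label{eq:angle}
  \Pr(\text{this sine is at most }\delta)\le\delta^{m-1}\qquad(0<\delta\le1).
\end{equation}

\subsection{Isolated units cannot be canceled}

Given nonzero $\by_1,\dots,\by_k\in\R^{25}$, call $i$ \emph{$\delta$-isolated} if
$\sin\angle(\by_i,\by_j)\ge\delta$ for all $j\ne i$.

\begin{lemma}\label{lem:isolated}
There is a constant $c_2>0$ such that, for all $\delta\in(0,1]$ and all real
$\alpha_i$, the function $h(\bx)=\sum_{i=1}^k\alpha_i\sigma(\ip{\by_i}{\bx})$ satisfies
\[
  \|h\|_\infty^2\ge c_2\,\delta^4\sum_{i\ \delta\text{-isolated}}\alpha_i^2\|\by_i\|_2^2 .
\]
\end{lemma}

\begin{proof}
Take $\bY$ in $\R^{25}$. Then $\Phi(\bom)=0$ whenever $\|\bom\|_2\ge5$, and
$\Phi(\bom)\ge1-6\|\bom\|_2^2\ge\frac12$ whenever $\|\bom\|_2\le\frac14$. Let
$\lambda=5/\delta$, $\bu_i=\by_i/\|\by_i\|_2$ and $\psi_i=\cos\ip{\lambda\bu_i}{\bY}$.

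Let $i$ be $\delta$-isolated. For $j\ne i$, the point $\lambda\bu_i$ is at distance at
least $5$ from the line $\R\by_j$. Therefore
\[
  \E[\psi_i\psi_j]=\tfrac12\Phi(\lambda\bu_i-\lambda\bu_j)
  +\tfrac12\Phi(\lambda\bu_i+\lambda\bu_j)
\]
equals $0$ for $j\ne i$, and it equals $\frac12$ for $j=i$. For the same reason,
Lemma~\ref{lem:fourier} shows that only unit $i$ contributes to $\E[\psi_ih(\bY)]$, so
\[
  \bigl|\E[\psi_ih(\bY)]\bigr|
  =\frac{|\alpha_i|\,\|\by_i\|_2}{2\pi}\int_\R\frac{\Phi((s-\lambda)\bu_i)}{s^2}\,ds
  \ge\frac{|\alpha_i|\,\|\by_i\|_2}{32\pi\lambda^2}.
\]
By Bessel's inequality and \eqref{eq:hom}, the sum of $2(\E[\psi_ih(\bY)])^2$ over
the isolated $i$ is at most $\E h(\bY)^2\le300\,\|h\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lem:block}
There is $k_0=k_0(\alpha_0)$ such that the following holds for $k\ge k_0$. If
$\by_1,\dots,\by_k$ are independent $\cN(0,I_{25})$ vectors, then with probability at
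least $1-k^{-k/8}$, every choice of $|\alpha_i|\ge\alpha_0$ gives
$\|\sum_i\alpha_i\sigma(\ip{\by_i}{\cdot})\|_\infty>1$.
\end{lemma}

\begin{proof}
Let $\delta=k^{-1/8}$. Since $\Pr(\|\by_i\|_2<\delta)\le\delta^{25}\le k^{-3}$, the
probability that at least $k/4$ vectors are shorter than $\delta$ is at most
$2^kk^{-3k/4}$.

Join $i\ne j$ by an edge if $\sin\angle(\by_i,\by_j)<\delta$, and suppose that at
least $k/4$ indices are not isolated. Two-color a spanning forest of the graph on
these indices. The larger color class is a set $D$ of at least $k/8$ indices, each
with a neighbor outside $D$. Now fix $D$ and condition on the vectors outside it. By
\eqref{eq:angle}, each $i\in D$ independently has such a neighbor with probability at
most $k\delta^{24}=k^{-2}$. By a union bound over $D$, at least $k/4$ indices fail to
be isolated with probability at most $2^kk^{-k/4}$.

For $k\ge2^{16}$, these two probabilities add up to at most $k^{-k/8}$. If neither
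event occurs, at least $k/2$ vectors are isolated and have norm at least $\delta$.
Lemma~\ref{lem:isolated} then bounds the squared norm of the network from below by
$c_2\alpha_0^2\delta^6k/2=c_2\alpha_0^2k^{1/4}/2$, which exceeds $1$ for large $k$.
\end{proof}

\subsection{Small and large subnetworks}

Let $K=\sqrt d/\eps$ and $K_0=\max\{C_1^4,k_0^2,25^2\}$. We may assume that
$\zeta:=N_hK^{-d/800}\le1/3$, since otherwise there is nothing to prove.

\textbf{Case 1: $m:=\min\{|S|,n\}\le\sqrt K$.} Choose $m$ orthonormal vectors whose
span contains $\bv_i$ for all $i\in S$. Lemma~\ref{lem:aligned} is deterministic, so
it applies to these vectors, and $\rho=C_1\sqrt m/K\le1$. If $g_S$
$\eps$-approximates $f$, then some unit satisfies
\[
  \|\bv_i\|_2\le\sqrt m\,\rho\,|a_i|\le C_1K^{-1/2}|a_i|\le K^{-1/4}\|\bw_i\|_2 .
\]
The resulting condition on $\bw_i$ does not involve $S$. By \eqref{eq:angle}, the
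probability that any of the $N_h$ units satisfies it is at most
$N_hK^{-n/4}\le\zeta$.

\textbf{Case 2: $k:=|S|>\sqrt K$ and $n>\sqrt K$.} Now $k\ge k_0$ and $n\ge25$. The
coordinates of $\bz$ contain $\lfloor n/25\rfloor\ge d/50$ disjoint blocks of size
$25$. The target vanishes on inputs supported on a block, so an $\eps$-approximation
has norm less than $1$ on each block. The hidden weights of different blocks are
independent. By Lemma~\ref{lem:block}, a fixed $S$ admits suitable output weights
with probability at most $k^{-kd/400}$. The probability that some such $S$ does is at
most
\[
  \sum_{k>\sqrt K}N_h^k\,k^{-kd/400}\le\sum_{k\ge1}\zeta^k\le2\zeta .
\]
The two cases together give the bound $3\zeta$. \qed

\end{document}
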